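# Limits of the corrected wavelet periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum $S$ of a locally stationary wavelet (LSW) process is estimated by inverting an inner product matrix $A$, because the wavelet periodogram has mean $AS$. The usual justification is that $A$ has a bounded inverse. We show that this is not enough. We construct compactly supported orthonormal wavelets, of any finite smoothness, for which $A$ is uniformly positive definite and yet annihilates non-zero summable sequences. Two stationary Gaussian LSW processes with no active scale in common then have the same expected periodogram at every scale, provided infinitely many scales are allowed. Their spectra can be made to satisfy $\sum_j 2^{\alpha j}S_j<\infty$ for any prescribed $\alpha<1/2$, but not for $\alpha=1/2$. For suitable wavelets, the bias of a correction on $J$ scales exceeds $2^{(1/2-\varepsilon)J}$ infinitely often at a fixed scale, and the exponent $1/2$ is sharp.

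Both effects are governed by the zeros of one analytic function. Our examples are not Daubechies wavelets. For stationary processes built on those, we prove that the bias is $O(2^{-J})$. For a large number $N$ of vanishing moments, we also find the best worst-case error of any correction of $J$ expected periodograms. At a suitable fixed scale it is $2^{-(\gamma_N+o(1))J}$, where $\gamma_N=\frac12\log_2(\pi^3N/8)+o(1)$.

## 1 Introduction

This article asks how much of a wavelet spectrum can be recovered from the mean of the wavelet periodogram. Von Sachs, Nason and Kroisandt [11] observed that power leaks between the scales of a non-decimated wavelet transform. They undid the leakage by inverting a matrix $A$, and this correction has become the standard method for LSW processes.

Their Theorem 4.13 bounds the eigenvalues of $A$ from below, which is a statement about a Hilbert space. The model, however, only requires the spectrum to be summable. We determine what happens in the gap between these two conditions.

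The rest of this section fixes the model and reviews earlier work. Section 2 explains the mechanism. Section 3 counts the null vectors of $A$, and Section 4 gives the exact exponent of the bias. Section 5 contains the counterexamples and Section 6 treats the Daubechies family. The proofs are collected in an Appendix.

### 1.1 The correction step

We number the scales $j=1,2,\dots$ from fine to coarse, so our $j$ is $-j$ in [11]. A *wavelet* always means a real, compactly supported, orthonormal wavelet arising from a multiresolution analysis with a finite filter. Let $\psi_{jk}$ be its discrete non-decimated wavelets, let $\Psi_j$ be their autocorrelations, and put $A_{jl}=\sum_\tau\Psi_j(\tau)\Psi_l(\tau)$. We study the stationary LSW processes

$$X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}S_j^{1/2}\psi_{jk}(t)\,\xi_{jk},\qquad S_j\ge0,\quad\sum_jS_j<\infty,\tag{1}$$

with independent standard normal $\xi_{jk}$. The amplitudes do not vary in time, so all the usual smoothness conditions hold. The autocovariance is $c=\sum_jS_j\Psi_j$, and the wavelet periodogram $I^j_k=|\sum_tX_t\psi_{jk}(t)|^2$ has mean

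$$EI^j_k=\sum_\tau c(\tau)\Psi_j(\tau)=(AS)_j .$$

The corrected periodogram is $A_J^{-1}(I^1_k,\dots,I^J_k)'$, where $A_J$ is the leading $J\times J$ block of $A$. Its bias is

$$\operatorname{bias}_J(S)=A_J^{-1}(AS)_{\le J}-S_{\le J}.$$

Equation (31) of [11] asserts a bias of order $T^{-1}$ at each fixed scale, where $T=2^J$ is the sample size.

### 1.2 Scope

We only use periodogram ordinates whose wavelets lie inside the sample. If every scale with such ordinates is used, then $2^J\asymp T$.

Model (1) has infinitely many scales, as do equation (5) of [11] and the definitions in [8] and [10]. Definition 4.1 of [11] instead cuts the process off at scale $\log_2T$. There would be no bias if all of those scales could be observed free of boundary effects, but except for Haar the coarsest wavelet is longer than the sample. Our divergence result also holds for this cut-off model when $J=\log_2T-c_0$ with a fixed $c_0\ge1$. Our counterexample to the inversion formula of [11] does not depend on the convention.

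### 1.3 Related work

Bounded invertibility of $A$ was proved for Haar wavelets in [11], and for Haar and Shannon wavelets in the journal version [9]. McGonigle, Killick and Nunes [8] attribute the Daubechies case to Cardinali and Nason [3], and restate the $O(T^{-1})$ bias for the model with infinitely many scales. Van Bellegem and von Sachs [10] do control the omitted scales. They work with Haar wavelets and assume that the spectrum beyond scale $\log_2T$ has mass $O(T^{-1})$. We know of no earlier lower bound for this bias, and of no earlier summable null vector of $A$.

The closest negative result is Greenhall's [6], who showed that the Allan variance does not determine a general phase-noise spectrum. The LSW class is much smaller. It has one parameter per scale, and the map to be inverted is a positive definite Gram matrix.

The idea of comparing $A$ with a Toeplitz matrix comes from the Haar proof in [11]. We combine it with classical Wiener–Hopf theory [1, 5]. Bernstein polynomials have been used to design wavelet filters by Caglar and Akansu [2] and by Lemarié-Rieusset and Zahrouni [7]. Transfer operators and orbits of the doubling map are standard tools for wavelet regularity [4].

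## 2 The main ingredients

### 2.1 Preliminaries

Let $M=|m_0|^2$ be the squared gain of the low-pass filter, so that $M(0)=1$ and $M(\omega)+M(\omega+\pi)=1$. Write $\langle g\rangle$ for the mean of a $2\pi$-periodic function, and take $L^p$ norms on the circle with respect to this mean. The Fourier transform of $\Psi_j$ is $2^jQ_j$, where

$$Q_1=1-M,\qquad Q_{j+1}(\omega)=M(\omega)Q_j(2\omega).\tag{2}$$

We have $0\le Q_j\le1$, $\langle Q_j\rangle=2^{-j}$ and $\sum_jQ_j=1$ almost everywhere. In particular $\|Q_j\|_2\le2^{-j/2}$. Put

$$s_l=2^lS_l,\qquad K_{jl}=2^{-l}A_{jl}=2^j\langle Q_jQ_l\rangle .$$

Then $AS=Ks$, and $c$ has Fourier transform $f=\sum_ls_lQ_l$. The squared moduli of the Fourier transforms of the scaling function and the mother wavelet are

$$\Phi(\omega)=\prod_{k\ge1}M(2^{-k}\omega),\qquad q(\omega)=\Phi(\omega/2)-\Phi(\omega).$$

Each has integral $2\pi$.

### 2.2 Leakage as a random walk on scales

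The matrix $K$ is stochastic. At coarse scales it approaches the transition matrix of a random walk with some step distribution $(a_n)$. If $u$ is a zero of $\sum_na_nu^n$, the oscillating profile $s_l=u^l$ is averaged away by this walk.

The corresponding spectrum $(u/2)^l$ is summable when $|u|<2$. Hilbert space arguments only reach $|u|<\sqrt2$. A zero between these two circles is therefore allowed by Theorem 4.13 of [11], but we shall see that it produces an exact null vector of $A$.

## 3 Theoretical foundations: the symbol and the null space

**Definition 3.1** The *symbol* of a wavelet is

$$\beta(u)=\sum_{n\in\mathbb Z}a_nu^n,\qquad a_n=\frac1{2\pi}\int_{\mathbb R}q(\omega)q(2^n\omega)\,d\omega .$$

Let $b_n=K_{1,1+n}$, and let $R$ be the radius of convergence of $\sum_{n\ge1}b_nu^n$. The *critical radius* $r$ is the least modulus of a zero of $\beta$ in $\sqrt2\le|u|<R$. If there is no such zero, $r=R$.

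**Lemma 3.2** For every wavelet, $K_{j,j+n}$ decreases to $a_n$ as $j\to\infty$. Moreover $\sum_na_n=1$, $a_{-n}=2^na_n$ and $R>2$. Hence $\beta$ is analytic on $2/R<|u|<R$, and $\beta(u)=\beta(2/u)$.

To grade the decay of spectra we use the classes

$$\Theta_\alpha=\Big\{S\ge0:\ \sum_j2^{\alpha j}S_j\le1\Big\},\qquad\alpha\ge0 .$$

Here $\alpha=0$ means bounded variance, and $\alpha=1$ is the short memory condition of Corollary 4.11 in [11]. The next proposition holds for every wavelet. Section 5 shows that its threshold and its exponent are best possible.

**Proposition 3.3**

(a) If $\sum_\tau c(\tau)^2<\infty$, in particular if $S\in\Theta_{1/2}$, then $\operatorname{bias}_J(S)_j\to0$ for each $j$. Thus $AS$ determines $S$ among such spectra.

(b) For each $j$ and $\alpha\ge0$, $\sup_{S\in\Theta_\alpha}|\operatorname{bias}_J(S)_j|=O(2^{(1/2-\alpha)J})$.

**Theorem 3.4** Suppose that $r>\sqrt2$.

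(a) The matrices $B_J=(2^{-(j+l)/2}A_{jl})_{j,l\le J}$ satisfy $\inf_J\lambda_{\min}(B_J)>0$, and hence so do the $A_J$.

(b) Let $\sqrt2<\rho<R$, and suppose that $\beta$ has no zero on $|u|=\rho$. Then the space

$$\Big\{\Delta:\ \sum_j(2/\rho)^j|\Delta_j|<\infty,\ A\Delta=0\Big\}$$

has dimension equal to the number of zeros of $\beta$ in $\sqrt2<|u|<\rho$, counted with multiplicity.

Part (a) is the conclusion of Theorem 4.13 in [11]. By part (b), $A$ is injective on $\ell^1$ if $r>2$, and is not injective if $\sqrt2<r<2$.

## 4 The bias of the correction

We compare the correction of [11] with all other rules, linear or not, that use the same $J$ expected periodograms. Define

$$\operatorname{Bias}_J(j,\alpha)=\sup_{S\in\Theta_\alpha}|\operatorname{bias}_J(S)_j|,\qquad
\operatorname{Err}_J(j,\alpha)=\inf_{F}\sup_{S\in\Theta_\alpha}\big|F\big((AS)_{\le J}\big)-S_j\big|,$$

where $F$ runs over all functions $\mathbb R^J\to\mathbb R$. Let $\delta_l$ denote the $l$th unit vector.

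**Theorem 4.1** Suppose that $r>\sqrt2$, and put $\gamma=\log_2r-1$.

(a) For all $j$, all $\alpha\ge0$ and all $\gamma'<\gamma$, we have $\operatorname{Bias}_J(j,\alpha)=O(2^{-(\alpha+\gamma')J})$.

If also $r<R$, there is a scale $j$ at which the following hold for every $\alpha\ge0$.

(b) $\operatorname{Bias}_J(j,\alpha)=2^{-(\alpha+\gamma+o(1))J}$.

(c) If $\alpha+\gamma\ge0$, then $\operatorname{Err}_J(j,\alpha)=2^{-(\alpha+\gamma+o(1))J}$. If $\alpha+\gamma<0$, then $\inf_J\operatorname{Err}_J(j,\alpha)>0$.

(d) One omitted scale suffices: $\limsup_J|\operatorname{bias}_J(\delta_{J+1})_j|^{1/J}=2^{-\gamma}$.

So when $\alpha+\gamma>0$ the correction of [11] has the best possible exponent. When $\alpha+\gamma<0$ its worst-case bias diverges, and no other rule succeeds.

## 5 Wavelets for which the correction fails

**Theorem 5.1** Let $0<\varepsilon<1/2$, and let $k,m\ge1$ be integers. There is a wavelet of class $C^k$, with at least $k$ vanishing moments, that has the following properties.

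(a) $\inf_J\lambda_{\min}(B_J)>0$ and $\inf_J\lambda_{\min}(A_J)>0$.

(b) The solutions of $A\Delta=0$ with $\sum_j2^{(1/2-\varepsilon)j}|\Delta_j|<\infty$ form a space of dimension $m$.

(c) There is a scale $j$ such that, for every $\alpha\ge0$, some fixed $S\in\Theta_\alpha$ satisfies

$$\limsup_{J\to\infty}\,2^{-(1/2-\varepsilon-\alpha)J}\,|\operatorname{bias}_J(S)_j|=\infty .$$

For any fixed $c_0\ge1$, statement (c) remains true if the scales beyond $J+c_0$ are deleted from $S$ before $\operatorname{bias}_J$ is computed.

In terms of $T\asymp2^J$, the bias can exceed $T^{1/2-\varepsilon}$ infinitely often. Even under the short memory condition $\alpha=1$, it can exceed $T^{-1/2-\varepsilon}$ infinitely often. Together with Proposition 3.3(b), this shows that the order $T^{-1}$ holds on $\Theta_\alpha$ for all wavelets exactly when $\alpha\ge3/2$.

**Corollary 5.2** For a wavelet as in Theorem 5.1 there are non-zero spectra $S^+,S^-\in\Theta_{1/2-\varepsilon}$ with disjoint supports and $AS^+=AS^-$. Let $\widetilde S_j(z)$, $0<z<1$, be any estimator whose integral over $z$ is a finite linear combination of periodogram ordinates with non-random weights. Then in model (1), for every sample size,

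$$\max_{S\in\{S^+,S^-\}}E_S\int_0^1\big(\widetilde S_j(z)-S_j\big)^2dz\ \ge\ \tfrac14(S^+_j-S^-_j)^2 .$$

This covers every linear smoother followed by any matrix correction. It also covers orthogonal wavelet thresholding of each row of the periodogram, with the scaling coefficients retained, since that preserves time averages.

**Remark 5.3** Proposition 4.14 of [11] states that $S_j=\sum_lA^{-1}_{jl}\sum_\tau c(\tau)\Psi_l(\tau)$. The inner sums agree for $S^+$ and $S^-$, so no interpretation of $A^{-1}$ makes this true for all the wavelets admitted there. The uniqueness of the spectrum is not affected: $c$ determines $S$ by Lemma 7.1 below. The information is lost in passing from $c$ to the expected periodogram.

**Remark 5.4** The construction is by approximation. It gives no numerical bound on the filter length or on the scale $j$ in Theorem 5.1(c).

## 6 Daubechies wavelets

Let $r_N$ and $R_N$ belong to the Daubechies wavelet with $N$ vanishing moments. They do not depend on the choice of phase.

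**Theorem 6.1**

(a) We have $r_1=R_1=4$, $4<r_2<5<R_2$, and $r_N>4$ for all $N\ge3$.

(b) For every $N$, the matrix $A$ is injective on $\ell^1$, and $\operatorname{Bias}_J(j,\alpha)=O(2^{-(1+\alpha)J})$ for each $j$ and $\alpha\ge0$. For Haar, $\operatorname{Bias}_J(j,0)=O((2/5)^J)$.

(c) As $N\to\infty$, $r_N\sim(\pi^3N/2)^{1/2}$, and $r_N<R_N$ for large $N$.

Part (b) confirms the order claimed in [11] for this family, in the stationary case and with no tail assumption. Haar is treated in [11] as the extreme member of the family. For the bias it is not: by Theorem 4.1(b), $N=2$ is worse at some scale.

By part (c) and Theorem 4.1(c), for large $N$ the best exponent that any correction can achieve on $\Theta_0$ at all fixed scales is

$$\gamma_N=\tfrac12\log_2(\pi^3N/8)+o(1).$$

Gaining one more power of $T$ therefore takes about four times as many vanishing moments.

## 7 Appendix: Proofs

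We use two published facts. The letter $C$ denotes constants that do not depend on $J$ or $l$.

**(F1)** ([4], Sections 6.1 and 6.3.) Let $M\ge0$ be an even trigonometric polynomial with $M(0)=1$ and $M(\omega)+M(\omega+\pi)=1$. If $M$ has no zero in $[-\pi/2,\pi/2]$, it is the squared gain of a wavelet.

**(F2)** ([1]; [5], Chapters I–III.) Let $t(z)=\sum t_nz^n$ have summable coefficients and no zero on $|z|=1$. Let $V$ be the sum of $(t_{j-l})_{j,l\ge1}$ and a compact operator on $\ell^1$. Then $V$ is Fredholm, and its index is minus the winding number of $t$. If $V$ is invertible, its sufficiently large leading blocks have uniformly bounded inverses in the $\ell^1$ operator norm.

Define the trigonometric polynomial $h$ and the operator $\mathcal L$ by

$$h(2\omega)=M(\omega)(1-M(\omega)),\qquad \mathcal Lg(2\omega)=M(\omega)g(\omega)+M(\omega+\pi)g(\omega+\pi).$$

By (2),

$$\langle gQ_{n+1}\rangle=\tfrac12\langle(\mathcal Lg)Q_n\rangle,\qquad b_n=2\langle hQ_n\rangle .\tag{3}$$

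### Proof of Lemma 3.2

Since $M^2\le M$ and $\mathcal L1=1$, we have $\langle Q_{j+1}Q_{l+1}\rangle\le\frac12\langle Q_jQ_l\rangle$. That is, $K_{j+1,l+1}\le K_{jl}$.

Orthonormality gives $\sum_k\Phi(\omega+2\pi k)=1$, and hence $\sum_kq(2^j(\omega+2\pi k))=Q_j(\omega)$. So for bounded periodic $g$,

$$2^j\langle Q_jg\rangle=\frac1{2\pi}\int q(\omega)g(2^{-j}\omega)\,d\omega .\tag{4}$$

Take $g=Q_{j+n}$. Since $Q_{j+n}(2^{-j}\omega)\to q(2^n\omega)$, dominated convergence gives $K_{j,j+n}\to a_n$. The series $\sum_nq(2^n\omega)$ telescopes to $1$ almost everywhere, so $\sum a_n=1$. A change of variable gives $a_{-n}=2^na_n$.

Finally, (3), (4) and $h(0)=0$ give $2^nb_n\to0$. This sequence satisfies a linear recurrence, because $\mathcal L$ preserves the trigonometric polynomials of degree at most $\deg M$. It therefore decays geometrically, and $R>2$. ∎

### Proof of Proposition 3.3

We need a quantitative form of the linear independence in [11, Corollary 4.15].

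**Lemma 7.1** If $f=\sum s_lQ_l$ with $\sum2^{-l}|s_l|<\infty$, then $|s_j|\le C_j\|f\|_1$.

*Proof.* Let $f_1=\sum s_{l+1}Q_l$, so that $f=s_1(1-M)+Mf_1(2\,\cdot)$. Then

$$(1-M)f-Mf(\cdot+\pi)=s_1(1-2M),\qquad f+f(\cdot+\pi)=s_1+f_1(2\,\cdot).$$

Thus $|s_1|+\|f_1\|_1\le C\|f\|_1$, and we iterate. ∎

Let $\Pi_J$ be the orthogonal projection onto the span of $Q_1,\dots,Q_J$, and write $\Pi_JQ_l=\sum_{j\le J}E_J(j,l)Q_j$. The normal equations give

$$E_J(\cdot,l)=K_J^{-1}(K_{il})_{i\le J},\qquad\operatorname{bias}_J(S)_j=2^{-j}\sum_{l>J}E_J(j,l)s_l .$$

With $\mu=2^{1-\alpha}$, it follows that

$$\operatorname{Bias}_J(j,\alpha)=2^{-j}\sup_{l>J}\mu^l|E_J(j,l)| .\tag{5}$$

(a) If $f\in L^2$, the non-negative series $\sum s_lQ_l$ converges to $f$ in $L^2$. Hence $\Pi_Jf-f\to0$, and Lemma 7.1 applies to this difference. If $S\in\Theta_{1/2}$, then $\|f\|_2\le\sum2^{l/2}S_l\le1$.

(b) The range of $\Pi_J$ consists of trigonometric polynomials of degree $O(2^J)$, and the Fourier coefficients of $Q_l$ are at most $2^{-l}$ in modulus. So $\|\Pi_JQ_l\|_2\le C2^{J/2-l}$. Now use Lemma 7.1 and (5). ∎

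### Proof of Theorem 3.4

For $\sqrt2\le\rho<R$, consider the matrix $K^{(\rho)}=(\rho^{l-j}K_{jl})$ on $\ell^1$. Its entries on the diagonal $l-j=n$ converge to $\rho^na_n$. They are bounded by $\rho^nb_n$ for $n\ge1$ and by $\rho^n$ for $n\le0$, and these bounds are summable over $n$.

By dominated convergence, the column norms of $K^{(\rho)}-(\rho^{l-j}a_{l-j})$ tend to zero. This difference is therefore compact, and (F2) applies with $t(z)=\beta(\rho/z)$.

On $|u|=\sqrt2$ we have $\beta(u)=\beta(\bar u)$, so $\beta$ is real there. It is non-zero by assumption, so its winding number is zero. By the argument principle, if $\beta\neq0$ on $|u|=\rho$, the index of $K^{(\rho)}$ is the number of zeros in $\sqrt2<|u|<\rho$.

(b) Suppose that $\eta\in\ell^\infty$ annihilates the range of $K^{(\rho)}$. The series $g=\sum_j\eta_j(2/\rho)^jQ_j$ converges in $L^2$, because $\rho>\sqrt2$, and $\langle gQ_l\rangle=0$ for every $l$. Hence $g=0$, and $\eta=0$ by Lemma 7.1. So $K^{(\rho)}$ is onto, and the dimension of its kernel equals its index. The map $\Delta\mapsto((2/\rho)^j\Delta_j)$ identifies the space in (b) with this kernel.

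(a) For $\rho=\sqrt2$ the index is zero. If $\eta\in\ell^1$ is in the kernel, then $\sum\eta_l2^{l/2}Q_l$ converges in $L^2$ and is orthogonal to every $Q_j$. So $\eta=0$, and $K^{(\sqrt2)}$ is invertible. Its leading blocks are the positive definite matrices $B_J$. By (F2) the spectral radii of the $B_J^{-1}$ are bounded. Finally, $\lambda_{\min}(A_J)\ge2\lambda_{\min}(B_J)$. ∎

### Proof of Theorem 4.1

(a) Let $\sqrt2<\rho<r$ and $\max(\rho,2)<R'<R$. By the preceding proof, $K^{(\rho)}$ is invertible. Since $K_{il}\le b_{l-i}\le C(R')^{i-l}$ for $i<l$, fact (F2) gives, for $l>J$,

$$\sum_{j\le J}\rho^{-j}|E_J(j,l)|\le C\sum_{i\le J}\rho^{-i}K_{il}\le C\rho^{-J}(R')^{J-l}.\tag{6}$$

As $\mu\le2<R'$, equation (5) gives $\operatorname{Bias}_J(j,\alpha)=O((\mu/\rho)^J)$.

(b) For all $\rho'$ slightly larger than $r$, the null spaces in Theorem 3.4(b) are nested and have the same positive dimension, so they coincide. Hence there is a real $s\ne0$ with $Ks=0$ and $s_l=O((\rho')^l)$ for every $\rho'>r$. Fix $j$ with $s_j\ne0$. For $J\ge j$, the first $J$ equations of $Ks=0$ give

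$$s_j=-\sum_{l>J}E_J(j,l)s_l .\tag{7}$$

Fix $R'\in(\max(r,2),R)$ and $\zeta>0$. Take $\rho<r<\rho'$ so close to $r$ that $(\rho'/\rho)(\rho'/R')^\zeta<1$. By (6), the terms of (7) with $l>(1+\zeta)J$ have a sum that tends to zero. So for every large $J$ there is an $l$ with

$$J<l\le(1+\zeta)J,\qquad|E_J(j,l)|\ge C^{-1}(\rho')^{-(1+\zeta)J}.\tag{8}$$

Insert this in (5), and let $\rho'\downarrow r$ and $\zeta\downarrow0$. With (a), this proves (b).

(c) Suppose that $v\neq0$, $(Kv)_{\le J}=0$ and $\|v\|:=\sum\mu^{-i}|v_i|<\infty$. The positive and negative parts of $(2^{-i}v_i/\|v\|)_i$ lie in $\Theta_\alpha$ and have the same first $J$ expected periodograms. Therefore

$$\operatorname{Err}_J(j,\alpha)\ge2^{-j-1}|v_j|/\|v\| .$$

If $\alpha+\gamma<0$, then $\mu>r$ and we take $v=s$. Otherwise $\mu\le r$, and we take $v=\delta_l-E_J(\cdot,l)$ with $l>J$. By (6),

$$\|v\|\le\mu^{-l}\Big(1+C\sum_{i\le J}(\mu/\rho)^{J-i}\Big).$$

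Since $\rho$ may be arbitrarily close to $r$, (5) gives $\operatorname{Err}_J\ge2^{-o(J)}\operatorname{Bias}_J$. Trivially $\operatorname{Err}_J\le\operatorname{Bias}_J$.

(d) From $\Pi_i=\Pi_i\Pi_{i+1}$ we get $E_i(j,l)=E_{i+1}(j,l)+E_i(j,i+1)E_{i+1}(i+1,l)$. Summing over $i$,

$$E_J(j,l)=\sum_{i=J}^{l-1}E_i(j,i+1)\,E_{i+1}(i+1,l).$$

The last factor is bounded, by (6) and $E_l(l,l)=1$. So (8) yields an $i\ge J$ with $|E_i(j,i+1)|\ge(Ci)^{-1}(\rho')^{-(1+\zeta)i}$. Together with (6), this gives $\limsup|E_i(j,i+1)|^{1/i}=1/r$. It remains to note that $\operatorname{bias}_i(\delta_{i+1})_j=2^{i+1-j}E_i(j,i+1)$. ∎

### Proof of Theorem 5.1

*Step 1: Bernstein filters.* Call $g$ a *profile* if it is even, $2\pi$-periodic and $[0,1]$-valued, has finitely many discontinuities per period, equals $1$ near $0$, and satisfies $g(\omega)+g(\omega+\pi)=1$. Put

$$M_\nu(\omega)=\sum_{i=0}^\nu g\big(2\arcsin\sqrt{i/\nu}\big)\binom\nu iy^i(1-y)^{\nu-i},\qquad y=\sin^2(\omega/2).$$

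Then $M_\nu(0)=1$ and $M_\nu(\omega)+M_\nu(\omega+\pi)=1$, and $M_\nu>0$ except at $\pi$. By (F1), $M_\nu$ defines a wavelet. Also $M_\nu\to g$ locally uniformly away from the discontinuities of $g$.

Choose $c_1>0$ such that $g=1$ when $y<c_1$. Then

$$1-M_\nu(\omega)\le P\{\operatorname{Bin}(\nu,y)\ge c_1\nu\}\le\min(y/c_1,\ 2^\nu y^{c_1\nu}).\tag{9}$$

The first bound controls the infinite products uniformly in $\nu$, so $\Phi_\nu\to\Phi_g:=\prod_{k\ge1}g(2^{-k}\cdot)$ almost everywhere. The second shows that the wavelet has at least $c_1\nu$ vanishing moments.

*Step 2: placing the zeros.* Let $\rho=2^{1/2+\varepsilon}$, choose $r_0\in(\sqrt2,\rho)$, and write

$$p(u)=\Big(\frac{u+r_0}{1+r_0}\Big)^m=\sum_{n=0}^mp_nu^n,\qquad \bar p_n=\sum_{i\ge n}p_i,\qquad\omega_0=2^{-m-3}\pi .$$

Define a profile by

- $g=1$ on $[0,\omega_0)$;
- $g=\bar p_{n+1}/\bar p_n$ on $[2^n\omega_0,2^{n+1}\omega_0)$ for $0\le n<m$;
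- $g=0$ on $[\pi/8,\pi/2)$.

The symmetries determine $g$ elsewhere. The products telescope, so $q_g:=\Phi_g(\cdot/2)-\Phi_g$ equals $p_n$ on $2^{n+1}\omega_0\le|\omega|<2^{n+2}\omega_0$ for $0\le n\le m$, and vanishes elsewhere. Using $q_g$ in Definition 3.1 gives

$$\beta_*(u)=2^{-m-2}\,p(u)\,p(2/u).$$

This function has an $m$-fold zero at $-r_0$ and no other zero in $\sqrt2\le|u|\le\rho$.

The function $q_g$ does not come from an orthonormal wavelet, but it is the $L^2$ limit of the $q_\nu$. To see this, note that $M_\nu\to0$ uniformly on $[\pi/6,\pi/3]$. For $|\omega|\ge2\pi/3$, one factor of $\Phi_\nu(\omega/2)$ is a value of $M_\nu$ on this interval. So $q_\nu\to0$ uniformly on $|\omega|\ge2\pi/3$, and also in $L^2$ on that set, because $\int q_\nu=2\pi$. On the complement we use bounded convergence.

Convergence of $q$ in $L^2$ implies convergence of each $a_n$. Every wavelet has $0\le a_n\le\min(1,2^{-n})$. Hence the symbols converge to $\beta_*$ locally uniformly on $1<|u|<2$.

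*Step 3: smoothing.* We show that the function $q$ of any wavelet is an $L^2$ limit of those of $C^k$ wavelets with at least $k$ vanishing moments. Let $M$ belong to the given wavelet, identify the circle with $(-\pi,\pi]$, and fix a small $\theta>0$.

The points whose orbits under doubling avoid $(-\theta/4,\theta/4)$ form a compact set, which is null by ergodicity. Cover it by finitely many short arcs and add $(-\theta/4,\theta/4)$. We obtain a symmetric finite union $H_0$ of open arcs, of length at most $\theta$, that meets every orbit. Let

$$F=(-\theta,\theta)\cup\bigcup_{i\ge1}2^{-i}(H_0\setminus\{\pi\})\subset(-\pi/2,\pi/2),\qquad H=F+\pi .$$

Here $F$ is a finite union of open intervals, of length at most $3\theta$. Define a profile by $g=1$ on $F$, $g=0$ on $H$, and $g=M$ elsewhere.

We claim that every orbit starting in $\Omega=\{|\omega|\ge\pi/2\}$ meets $H$. This is clear if it passes through $\pi$. Otherwise it reaches some $\xi\in H_0\setminus\{\pi\}$ at a time $n\ge1$. Let $n-i$ be the last time before $n$ at which it is in $\Omega$. Its position then is $2^{-i}\xi+\pi\in H$, which proves the claim. By compactness, there are an integer $n_0$ and a compact set $H'\subset H$ such that every orbit from $\Omega$ meets $H'$ within $n_0$ steps.

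For some $c_2>0$ and all large $\nu$, the Bernstein filters of $g$ satisfy

$$M_\nu(\omega)\le(d/\pi)^{c_2\nu}\quad\text{for }\omega\in H',\qquad d=\operatorname{dist}(\omega,\pi)\le\pi/2 .$$

For small $d$ this follows from (9). On the rest of $H'$ it follows from Hoeffding's inequality, since $g$ vanishes on a neighbourhood of $H'$.

After a visit to $H'$ with $d>0$, the orbit is at distances $2d,4d,\dots$ from $0$, so it is back in $\Omega$ within $\log_2(\pi/d)$ steps. The waiting time $\ell$ until its next visit to $H'$ is thus at most $(n_0+1)\log_2(\pi/d)$. The value of $M_\nu$ at the earlier visit is therefore at most $2^{-c_2\nu\ell/(n_0+1)}$. If $d=0$, that value is zero. Multiplying over the visits gives, for $\pi/2\le|\omega|\le\pi$,

$$\Phi_\nu(2^n\omega)\le\prod_{i=0}^{n-1}M_\nu(2^i\omega)\le2^{-c_2\nu(n-n_0)/(n_0+1)} .$$

So $\Phi_\nu(\omega)=O(|\omega|^{-c_2\nu/(n_0+1)})$, and the wavelet is of class $C^k$ for large $\nu$.

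Next, $g=M$ outside a set of length $6\theta$ per period, and $|g-M|\le C\omega^2$ uniformly in $\theta$. Since $|\Phi_g-\Phi|\le\sum_{i\ge1}|g-M|(2^{-i}\cdot)$, we have $\Phi_g\to\Phi$ in $L^1_{\rm loc}$ as $\theta\to0$. Taking $\nu=\nu(\theta)$ large enough, Step 1 gives $\Phi_\nu\to\Phi$ in $L^1_{\rm loc}$. These functions are non-negative and all have integral $2\pi$, so they converge in $L^1(\mathbb R)$. Being bounded by $1$, they also converge in $L^2$. Hence $q_\nu\to q$ in $L^2$.

*Step 4: conclusion.* By Steps 2 and 3 and Rouché's theorem, there is a $C^k$ wavelet with at least $k$ vanishing moments whose symbol has exactly $m$ zeros in $\sqrt2<|u|<\rho$ and none on the two boundary circles. Theorem 3.4 gives (a) and (b).

Since $r<\rho<2<R$, Theorem 4.1(d) applies with $-\gamma>1/2-\varepsilon$. Consider the linear functionals

$$S\mapsto2^{-(1/2-\varepsilon-\alpha)J}\operatorname{bias}_J(S)_j$$

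on the Banach space with norm $\sum2^{\alpha l}|S_l|$. Their values at the unit vectors $2^{-\alpha(J+1)}\delta_{J+1}$ are unbounded. By the uniform boundedness principle they are unbounded at some fixed sequence, and hence at its positive or its negative part. This proves (c). Deleting the scales beyond $J+c_0$ does not change $\delta_{J+1}$, so the same argument proves the last assertion. ∎

### Proof of Corollary 5.2

Let $S^\pm$ be the positive and negative parts of a suitably scaled null vector. Both are non-zero, since $\sum_j2^{-j}(AS)_j=\sum_lS_l$ shows that they have equal sums. The statistic $\int\widetilde S_j\,dz$ has the same mean under both spectra. This mean is at least $|S_j^+-S_j^-|/2$ away from one of the two targets. Jensen's inequality finishes the proof. ∎

### Proof of Theorem 6.1

*Step 1: Haar.* Equation (48) of [11] gives $K_{jl}=4^{-l}(2^{2j-1}+1)$ for $l>j$, and $K_{jj}\to1/3$. So $R_1=4$ and

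$$\beta(u)=\frac{u^2+6u+2}{3(4-u)(2u-1)} .$$

The zeros are $-3\pm\sqrt7$, whence $r_1=4$.

For the bias, let $K'=KU$, where $U_{ll}=1$, $U_{l-1,l}=-1/4$, and the other entries of $U$ vanish. Then $K'_{jl}=0$ for $l\ge j+2$. The limiting symbol of $K'$ is $(1-u/4)\beta(u)$, which has winding number zero on $|u|=5$. A row vector that annihilates $K'$ also annihilates $K$, as $U$ is triangular. The proof of Theorem 3.4 therefore shows that $(5^{l-j}K'_{jl})$ is invertible on $\ell^1$.

Since $K_J^{-1}=U_J(K'_J)^{-1}$, fact (F2) gives $(K_J^{-1}\delta_J)_j=O(5^{-J})$. For $l>J$, the column $(K_{il})_{i\le J}$ equals $4^{J-l}\{(K_{iJ})_{i\le J}+O(1)\delta_J\}$. Hence $E_J(j,l)=O(5^{-J}4^{J-l})$ for fixed $j$, and (5) gives $\operatorname{Bias}_J(j,\alpha)=O((\mu/5)^J)$.

*Step 2: a contraction estimate.* From now on $N\ge2$. We regard even trigonometric polynomials as polynomials in $y=\sin^2(\omega/2)$. Their means follow from $\langle y^k\rangle=\kappa_k:=4^{-k}\binom{2k}k$. By [4, Section 6.1],

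$$M(y)=(1-y)^NG(y),\qquad G(y)=\sum_{k<N}\binom{N-1+k}ky^k ,$$

and $M'(y)$ is proportional to $\{y(1-y)\}^{N-1}$. Let $x\in[0,1/2]$ solve $4x(1-x)=y$. Then

$$h(y)=M(x)M(1-x),\qquad\mathcal Lg(y)=M(x)g(x)+M(1-x)g(1-x).$$

Differentiation verifies that $2M(x)-1=(1-2x)\sum_{k<N}\kappa_ky^k$. Hence

$$4h(y)=1-(1-y)\Big(\sum_{k<N}\kappa_ky^k\Big)^2 ,$$

which decreases with $N$. The coefficients of the square equal $1$ below degree $N$, and then decrease because $\kappa_k$ does. So $4h$ is a convex combination of powers $y^i$ with $i\ge N$. In particular $h(y)/y^N$ is non-decreasing and at most $1/4$. As $1\le G(x)\le2^{N-1}$,

$$\frac{\mathcal Lh(y)}{h(y)}\le\frac{G(x)}{4^N}+\frac1{4G(x)}\le\frac14+4^{-N}=:2\lambda .$$

By (3), $b_{n+1}\le\lambda b_n$, so $R_N\ge1/\lambda>5$. The tails $\bar b_n=\sum_{i\ge n}b_i$ also satisfy $\bar b_{n+1}\le\lambda\bar b_n$, and

$$\bar b_1=2\langle h\rangle,\qquad\bar b_2=2\langle hM\rangle=\langle\mathcal Lh\rangle .$$

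Put $Lg=\mathcal L(Mg)$. Then $L1=1-2h$ and $0\le Lh\le2\lambda h$. By (2), $K_{j,j+n}=2\langle(L^{j-1}1)\,Q_1Q_{n+1}\rangle$. Letting $j\to\infty$ gives, for $n\ge1$,

$$a_n=2\langle whQ_n\rangle,\qquad w(y)=\frac{v(x)+v(1-x)}2,\qquad v=1-2\sum_{i\ge0}L^ih\ge1-\frac{2h}{1-2\lambda}.\tag{10}$$

*Step 3: $N\ge3$.* It suffices to prove that $\operatorname{Re}\beta>0$ on $|u|=4$. The symmetry $\beta(u)=\beta(2/u)$ and the minimum principle then exclude zeros in $1/2\le|u|\le4$. By Lemma 3.2,

$$1-\operatorname{Re}\beta(4e^{i\theta})=\sum_{n\ge1}a_n\{2^n+1-(4^n+2^{-n})\cos n\theta\}.$$

Let $W_n=4^n+2^n+1+2^{-n}$. Summation by parts and $\lambda\le17/128$ give

$$\sum_{n\ge3}W_nb_n\le\bar b_3(1-\lambda)\sum_{n\ge3}W_n\lambda^{n-3}\le129\,\bar b_3 .$$

Thus, with $z=|\cos\theta|$,

$$1-\operatorname{Re}\beta\le a_1(3+4.5z)+a_2(21.25-32.5z^2)+129\,\bar b_3 .\tag{11}$$

Suppose first that $N\ge4$, so that $\lambda<0.127$. We have $21.25-32.5z^2\le27(1-z)$, $a_1\le b_1$ and $a_2\le b_1/6$. So (11) is at most $7.5b_1+129\bar b_3\le7.5\bar b_1+8.9\bar b_2$.

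- For $N=5$, $\bar b_1=0.11387\ldots$, and $\bar b_1$ decreases with $N$. So for $N\ge5$ the bound is at most $8.64\,\bar b_1<0.99$.
- For $N=4$, $1024h=140y^4+56y^5+35y^6+25y^7$. This gives $\bar b_1=0.12733\ldots$ and $\bar b_2=0.00359\ldots$, and the bound is again below $0.99$.

For $N=3$ we have $Q_1=10y^3-15y^4+6y^5$ and

$$256h=40y^3+15y^4+9y^5,\qquad2^{16}\mathcal Lh=2720y^3-1155y^4+27y^5 .$$

Hence $b_2=\langle(\mathcal Lh)Q_1\rangle=0.007605\ldots$ and $\bar b_3=0.000647\ldots$, while

$$a_1\le K_{23}=2\Big\langle\Big(\frac34+\frac{225}{1024}y-\frac{75}{4096}y^2\Big)hQ_1\Big\rangle=0.12950\ldots$$

Since $h(x)+h(1-x)\le1/4$, (10) gives $w\ge31/47$. So $0.005<a_2<0.00761$. With $a_1$ replaced by $0.12951$, the right side of (11) increases in $z$. It is therefore at most

$$7.5(0.12951)-11.25(0.005)+129(0.000648)<0.999 .$$

*Step 4: $N=2$.* Here $16h=3y^2+y^3$ and

$$32Ly^2=2y^2+y^3+y^4,\quad64Ly^3=y^3+3y^4,\quad128Ly^4=5y^4-y^5,\quad256Ly^5=9y^4-5y^5 .$$

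Solving $1-v=2h+L(1-v)$ in the span of $y^2,\dots,y^5$ gives

$$v=1-\tfrac25y^2-\tfrac{44}{315}y^3-\tfrac{464}{23415}y^4+\tfrac{32}{210735}y^5 .$$

To five decimals, $w=0.72033+0.16219y-0.00121y^2$. So $\tilde w\le w\le1.001\tilde w$, where $\tilde w=0.72+0.161y$. By (10), $\tilde a_n\le a_n\le1.001\tilde a_n$ for $n\ge1$, where $\tilde a_n=2\langle\tilde whQ_n\rangle$. Now

$$4\mathcal Ly^2=y^2,\qquad16\mathcal Ly^3=3y^2-y^3,\qquad16\mathcal Ly^4=3y^2-2y^3,$$

and $\langle y^kQ_1\rangle=\frac{21}{64},\frac{147}{512},\frac{33}{128}$ for $k=2,3,4$. By (3), with constants rounded to five decimals,

$$\tilde a_1=0.13696,\qquad\tilde a_n=0.96936\cdot8^{-n}-0.55043\cdot(-32)^{-n}\quad(n\ge2).$$

Consequently $a_0=1-\sum_{n\ge1}(2^n+1)a_n>0.493$. Also $(4^n+2^{-n})a_n=0.97\cdot2^{-n}+\epsilon_n$, where $|\epsilon_1|<0.132$ and $\sum_{n\ge2}|\epsilon_n|<0.015$. As $\sum_{n\ge1}2^{-n}\cos n\theta\ge-1/3$,

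$$\operatorname{Re}\beta(4e^{i\theta})>0.493-0.97/3-0.147>0 .$$

The same values give $|\beta(-5)+0.027|<0.004$. So $\beta$ changes sign between $-5$ and $-4$, and $4<r_2<5$.

This proves (a). Part (b) follows from Step 1, Theorem 3.4(b) with $\rho=2$, and Theorem 4.1(a) with $\gamma'=1$.

*Step 5: large $N$.* By convexity of $G$,

$$\mathcal Ly^N=(y/4)^N\{G(x)+G(1-x)\}\le4^{-N}\Big\{1+\binom{2N-1}N\Big\}y^N .$$

The constant is asymptotic to $1/(2\sqrt{\pi N})$, and $4\sqrt\pi>7$. By (3) and $h\le y^N/4$, we get $b_n\le(7\sqrt N)^{1-n}$ for large $N$. In particular $R_N\ge7\sqrt N$.

For $y\le1/2$ we have $hM\le2^{-N}$. For $y\ge1/2$ we have $M\le2M(1-M)\le\{4y(1-y)\}^N$, so $hM\le\frac14\{4y^2(1-y)\}^N\le(16/27)^N$. Hence $\bar b_2\le2(16/27)^N$. Using this bound for $n\le\sqrt N$ and the previous one for $n>\sqrt N$,

$$\sum_{n\ge2}b_n(5\sqrt N)^n\to0 .\tag{12}$$

By (10), $0\le\bar b_1-\sum_{n\ge1}a_n\le C\langle hM\rangle$ with $C$ independent of $N$. So $a_1-\bar b_1$ is exponentially small.

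As a function of $\omega\in[0,\pi]$, $1-M$ is the distribution function of a variable $Y$ with density proportional to $\sin^{2N-1}\omega$. If $Y'$ is an independent copy, then

$$\bar b_1=\frac2\pi\int_0^\pi M(1-M)\,d\omega=\frac1\pi E|Y-Y'| .$$

The densities of $\sqrt{2N}(Y-\pi/2)$ converge to the standard normal density. They have a common Gaussian bound, since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Hence $a_1\sim\bar b_1\sim\{2/(\pi^3N)\}^{1/2}$.

By (12) and Lemma 3.2, $\beta(u)=1+a_1u+o(1)$ uniformly on $\sqrt2\le|u|\le5\sqrt N$. Since $(\pi^3/2)^{1/2}<4$, Rouché's theorem gives exactly one zero $u_N$ in this annulus for large $N$, and $a_1u_N\to-1$. This proves (c). ∎

## References

[1] Baxter, G. (1963). A norm inequality for a "finite-section" Wiener–Hopf equation. *Illinois J. Math.* **7**, 97–103.

[2] Caglar, H. and Akansu, A. N. (1993). A generalized parametric PR-QMF design technique based on Bernstein polynomial approximation. *IEEE Trans. Signal Process.* **41**, 2314–2321.

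[3] Cardinali, A. and Nason, G. P. (2017). Locally stationary wavelet packet processes: basis selection and model fitting. *J. Time Ser. Anal.* **38**, 151–174.

[4] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[5] Gohberg, I. C. and Feldman, I. A. (1974). *Convolution Equations and Projection Methods for Their Solution.* American Mathematical Society, Providence.

[6] Greenhall, C. A. (1998). Spectral ambiguity of Allan variance. *IEEE Trans. Instrum. Meas.* **47**, 623–627.

[7] Lemarié-Rieusset, P. G. and Zahrouni, E. (1998). More regular wavelets. *Appl. Comput. Harmon. Anal.* **5**, 92–105.

[8] McGonigle, E. T., Killick, R. and Nunes, M. A. (2022). Modelling time-varying first and second-order structure of time series via wavelets and differencing. arXiv:2108.07550.

[9] Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. R. Statist. Soc. B* **62**, 271–292.

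[10] Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* **36**, 1879–1924.

[11] von Sachs, R., Nason, G. P. and Kroisandt, G. (1997). Adaptive estimation of the evolutionary wavelet spectrum. Technical Report 516, Department of Statistics, Stanford University.
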